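\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\II}{\mathcal{I}}

\title[Steady versus intermittent PrEP]{Steady versus intermittent PrEP\\ in the SICAE model for HIV/AIDS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
At every endemic equilibrium of the SICAE model of Silva and Torres, the coverage of pre-exposure prophylaxis (PrEP) and the prevalence of HIV add up to $1-1/R_0$, where $R_0>1$ is the basic reproduction number without PrEP. We ask whether a time-dependent strategy can do better on average. We prove that it cannot if and only if two explicit inequalities hold, neither of which involves the transmission rate or the PrEP default rate. If either inequality fails, then an eventually periodic strategy, with no prescribed cap on its rate, eliminates HIV with mean coverage below $1-1/R_0$. In all cases, elimination requires mean coverage at least $1-1/\sqrt{R_0}$, and no better bound in terms of $R_0$ exists. These results allow any AIDS-induced death rate. The calibration for Cape Verde satisfies both inequalities. Finally, we consider a constant population with a limited enrollment capacity. Under the two inequalities, the endemic equilibrium at full capacity minimizes the mean number of infected individuals. For suitable other parameters, a periodic program that always stays below capacity has fewer infected individuals on average than that equilibrium.
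\end{abstract}

\maketitle

\section{Introduction}

Pre-exposure prophylaxis (PrEP) protects an uninfected person against the human immunodeficiency virus (HIV) for as long as the medication is taken. The cost of a PrEP program is therefore largely a matter of person-years. A given number of person-years can be spread evenly over time or concentrated in campaigns, and a health authority has to choose between these options.

In \cite{ST}, Silva and Torres add PrEP to a model with three infected classes, calibrated to data from Cape Verde, and call the result the SICAE model. They study a control problem in which a mixed state control constraint limits enrollment. They also compare the computed control numerically with constant ones, measuring cost by total enrollment. This problem was taken up with stochastic dynamics in \cite{DD} and with model-free control in \cite{MST}. The comparison made in \cite{ST} suggests a question that, to our knowledge, has not been asked: \emph{for which parameters is steady PrEP the best long-run use of every budget?} In particular, can timing alone eliminate HIV with mean coverage below the classical threshold $1-1/R_0$?

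With one infected class, timing does not affect the threshold. In \cite{BSB}, which builds on \cite{OM}, it is shown that periodic vaccination strategies of equal cost have the same reproduction number in the SIR model with constant transmission. With several classes the situation changes. In \cite{BO}, the threshold of a model with latency is shown to depend on the amplitude of a sinusoidal contact rate. In \cite{CGP}, the growth rate of a periodic cooperative system is bounded below by that of an averaged system, but the off-diagonal coefficients have to be averaged geometrically. A budget fixes an arithmetic mean, for which there is no general comparison \cite{CGL}. The closest work in method is \cite{CGG}, on growth maximization for positive linear systems. There, constant controls are optimal in dimension two. In dimension three, the authors obtain local second-order tests, including a high-frequency test of Legendre type, and give a numerical example of an optimal cycle.

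The infected part of the SICAE model has dimension three, and PrEP acts on its off-diagonal coefficients. For this model we obtain a global necessary and sufficient condition, valid for strategies of any amplitude, periodic or not. Let $R_0>1$. We prove that the time average of coverage plus prevalence is at least $1-1/R_0$ for all strategies if and only if two explicit inequalities hold (Theorem~\ref{thm:main}). The first is a high-frequency test of the kind found in \cite{CGG}. The second concerns slow campaigns of large amplitude. The main work is to show that these two tests exclude every other strategy as well. We then show that, whatever the parameters, the same average is at least $1-1/\sqrt{R_0}$, and that this bound is sharp (Theorem~\ref{thm:sqrt}). For a constant population, we apply the criterion to the mixed constraint of \cite{ST} (Theorem~\ref{thm:capacity}). We also show by an example that, without the criterion, it can pay to leave capacity unused even if PrEP is free (Theorem~\ref{thm:unused}).

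Section~\ref{sec:model} recalls the model and introduces the two inequalities. Section~\ref{sec:steady} proves the criterion and checks it for Cape Verde. The square-root bound is the subject of Section~\ref{sec:sqrt}, and the mixed constraint that of Section~\ref{sec:control}. Section~\ref{sec:conclusion} contains conclusions and open questions.

\section{The SICAE model with time-dependent PrEP}
\label{sec:model}

The population consists of susceptible individuals ($S$), infected individuals without AIDS symptoms ($I$), infected individuals under antiretroviral treatment ($C$), individuals with AIDS ($A$), and individuals under PrEP ($E$). Put
\[
Y=I+C+A,\qquad N=S+Y+E,\qquad P=I+\eta_CC+\eta_AA .
\]
The model of \cite{ST}, with enrollment rate $u(t)$, is
\begin{equation}
\label{eq:model}
\begin{cases}
\dot S=\Lambda-\beta PS/N-\mu S-uS+\theta E,\\
\dot I=\beta PS/N-\xi_3I+\omega C+\alpha A,\\
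\dot C=\phi I-\xi_2C,\\
\dot A=\rho I-\xi_1A,\\
\dot E=uS-(\mu+\theta)E,
\end{cases}
\end{equation}
where $\xi_1=\alpha+\mu+d$, $\xi_2=\omega+\mu$ and $\xi_3=\rho+\phi+\mu$. The AIDS-induced death rate $d$ and the PrEP default rate $\theta$ are nonnegative, and all other parameters are positive. Our theorems do not need the assumption $\eta_C\le1\le\eta_A$ of \cite{ST}, but all our examples satisfy it.

A \emph{strategy} is a measurable, locally bounded function $u\ge0$. Our lower bounds thus apply in particular under the restriction $u\le1$ of \cite{ST}. The strategies we construct are bounded, but we claim $u\le 1$ only in Theorem~\ref{thm:unused}. An \emph{initial state} is nonnegative with $Y(0)>0$. Solutions remain nonnegative, and $\dot N=\Lambda-\mu N-dA$ gives
\begin{equation}
\label{eq:N}
\min\{N(0),\Lambda/(\mu+d)\}\le N(t)\le\max\{N(0),\Lambda/\mu\}.
\end{equation}
The letter $K$ denotes positive constants that depend on the parameters and the initial state, but \emph{not on the strategy or on time}. We write
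\[
\av{f}=\liminf_{T\to\infty}\frac1T\int_0^Tf(t)\,dt ,
\]
which is the usual mean when $f$ is periodic. We call $E/N$ the \emph{coverage} and $Y/N$ the \emph{prevalence}, and we set $s=S/N$. A strategy \emph{eliminates} HIV from an initial state if $Y(t)\to0$. The \emph{critical mean coverage} $\mathcal E_c$ is the infimum of $\av{E/N}$ over all initial states and all strategies that eliminate HIV from them.

\subsection{The infected subsystem}

The vector $x=(I,C,A)^T$ satisfies
\begin{equation}
\label{eq:x}
\dot x=-Vx+J\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad
V=\begin{pmatrix}\xi_3&-\omega&-\alpha\\-\phi&\xi_2&0\\-\rho&0&\xi_1\end{pmatrix},
\end{equation}
where $J=\beta sP$ is the incidence. Define
\[
D(z)=z+\xi_3-\frac{\omega\phi}{z+\xi_2}-\frac{\alpha\rho}{z+\xi_1},\qquad
H(z)=1+\frac{\eta_C\phi}{z+\xi_2}+\frac{\eta_A\rho}{z+\xi_1},
\]
and the monic polynomials
\[
\Delta(z)=(z+\xi_1)(z+\xi_2)D(z)=\det(z+V),\qquad n(z)=(z+\xi_1)(z+\xi_2)H(z).
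\]
Let $F=D/H=\Delta/n$. Polynomial division gives
\begin{equation}
\label{eq:F}
F(z)=z+c-\frac{L(z)}{n(z)},\qquad c=\xi_3-\eta_C\phi-\eta_A\rho,
\end{equation}
where $L$ is an affine function.

\begin{lemma}
\label{lem:roots}
We have $\Delta(z)=(z+\gamma_0)(z+\gamma_1)(z+\gamma_2)$ and $n(z)=(z+p_1)(z+p_2)$, where
\[
0<\gamma_0<\min\{\xi_1,\xi_2\}\le\gamma_1,\,p_1\le\max\{\xi_1,\xi_2\}<\gamma_2,\,p_2 .
\]
The function $F$ is an increasing bijection from $[-\gamma_0,\infty)$ onto $[0,\infty)$. If $d=0$, then $\gamma_0=\mu$.
\end{lemma}

\begin{proof}
On each component of $\mathbb R\setminus\{-\xi_1,-\xi_2\}$, the function $D$ increases from $-\infty$ to $\infty$. The function $H$ decreases from $1$ to $-\infty$ on the left component, from $\infty$ to $-\infty$ on the middle one, and from $\infty$ to $1$ on the right one. If $\xi_1=\xi_2$, there is no middle component, and $-\xi_1$ is a root of both polynomials. Finally, $D(0)>0$, and $D(-\mu)=0$ when $d=0$.
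\end{proof}

The basic reproduction number in the absence of PrEP, computed in \cite{ST}, is
\[
R_0=\beta/F(0).
\]
We assume throughout that $R_0>1$. At an endemic equilibrium, $x$ is proportional to $(1,\phi/\xi_2,\rho/\xi_1)^T$ and $\beta s=F(0)$. Hence
\begin{equation}
\label{eq:balance}
\frac EN+\frac YN=1-\frac1{R_0}.
\end{equation}
Each coverage $a\in[0,1-1/R_0)$ occurs at an endemic equilibrium, namely the one for $u=(\mu+\theta)R_0a$. We take these equilibria as the benchmark for steady PrEP. Their stability is not used below.

\subsection{Two conditions on the course of infection}

Let $\tau=F'(0)/F(0)>0$. Our conditions are
\begin{align}
c&\ge F(0),\tag{C1}\label{C1}\\
\gamma_0\tau&\le1.\tag{C2}\label{C2}
\end{align}
They do not involve $\Lambda$, $\beta$ or $\theta$.

\begin{remark}
The function $F(0)/F(z)$ is the Laplace transform of the density $g$ of the generation interval. This density has mean $\tau$, decays like $e^{-\gamma_0t}$, and satisfies $g(0)=F(0)$ and $g'(0)=-cF(0)$. Thus \eqref{C1} says that the hazard rate of the generation interval has nonpositive slope at $0$. Condition \eqref{C2} says that the mean does not exceed the limiting mean residual life $1/\gamma_0$. Both are equalities for an exponential density.
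\end{remark}

We shall describe solutions of \eqref{eq:x} by one scalar function, a flat output in the sense of \cite{FLMR}. Write $\partial=d/dt$. For $Z$ of class $C^3$, put
\[
x[Z]=\bigl((\partial+\xi_1)(\partial+\xi_2)Z,\ \phi(\partial+\xi_1)Z,\ \rho(\partial+\xi_2)Z\bigr)^T .
\]
Substitution shows that $x[Z]$ solves \eqref{eq:x} with
\begin{equation}
\label{eq:flat}
J=\Delta(\partial)Z,\qquad P=n(\partial)Z .
\end{equation}

\section{Optimality of steady PrEP}
\label{sec:steady}

In this section we prove that the equilibrium balance \eqref{eq:balance} is a lower bound for all strategies exactly when \eqref{C1} and \eqref{C2} hold.

\begin{theorem}
\label{thm:main}
Let $R_0>1$, $d\ge0$ and $\theta\ge0$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] Conditions \eqref{C1} and \eqref{C2} hold.
\item[(b)] For each initial state there is $K$ such that, for all strategies and all $T\ge0$,
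\[
\int_0^T\frac{E+Y}{N}\,dt\ge\Bigl(1-\frac1{R_0}\Bigr)T-K .
\]
\item[(c)] $\mathcal E_c=1-1/R_0$.
\end{enumerate}
If they fail, then from every initial state some bounded, eventually periodic strategy eliminates HIV with $\av{E/N}<1-1/R_0$. In that case there is also a periodic strategy with a positive periodic solution whose mean prevalence is smaller than the prevalence at the endemic equilibrium with the same mean coverage.
\end{theorem}

The proof occupies the next two subsections.

\subsection{Sufficiency of the two conditions}

We first represent an arbitrary solution, up to a small error, by a positive function $Z$.

\begin{lemma}
\label{lem:Z}
Fix an initial state. For each strategy there is a positive $C^3$ function $Z$ with $\Delta(\partial)Z=J$ such that $\tilde P=n(\partial)Z$, $w=\dot Z/Z$ and $m=\tilde P/Z$ satisfy, for all $t\ge0$,
\begin{enumerate}
\item[(i)] $-\gamma_0\le w\le K$ and $K^{-1}\le m\le K$;
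\item[(ii)] $|J/\tilde P-\beta s|\le Ke^{-(\gamma_1-\gamma_0)t}$;
\item[(iii)] $\partial\tilde P\ge-\gamma_2\tilde P$;
\item[(iv)] $Z\le KY$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $V$ has the positive right and left eigenvectors
\[
v=x[e^{-\gamma_0t}]\big|_{t=0},\qquad
\ell=\Bigl(1,\frac{\omega}{\xi_2-\gamma_0},\frac{\alpha}{\xi_1-\gamma_0}\Bigr)
\]
for the eigenvalue $\gamma_0$. Let $z_0=\ell x(0)/(\ell v)>0$, and solve
\begin{equation}
\label{eq:chain}
\dot Z=Z_1-\gamma_0Z,\qquad \dot Z_1=Z_2-\gamma_1Z_1,\qquad \dot Z_2=J-\gamma_2Z_2
\end{equation}
with $(Z,Z_1,Z_2)(0)=(z_0,0,0)$. Then $\Delta(\partial)Z=J$, $Z_1,Z_2\ge0$ and $Z\ge z_0e^{-\gamma_0t}$. Moreover,
\begin{equation}
\label{eq:Ptilde}
\tilde P=Z_2+(p_1+p_2-\gamma_0-\gamma_1)Z_1+n(-\gamma_0)Z ,
\end{equation}
and all three coefficients are positive by Lemma~\ref{lem:roots}. Together with \eqref{eq:chain}, this gives (iii) and the lower bounds in (i).

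Since $x[Z](0)=z_0v$, we have $x-x[Z]=e^{-tV}(x(0)-z_0v)$. The vector $x(0)-z_0v$ is annihilated by $\ell$, and the eigenvalues of $V$ are distinct. Hence $|P-\tilde P|\le Ke^{-\gamma_1t}$. As $\tilde P\ge K^{-1}e^{-\gamma_0t}$ and $J=\beta sP$ with $0\le s\le1$, we obtain (ii). Also $\ell x(t)\ge e^{-\gamma_0t}\ell x(0)$, so $Y\ge K^{-1}e^{-\gamma_0t}$. Therefore
\[
n(-\gamma_0)Z\le\tilde P\le P+Ke^{-\gamma_1t}\le KY,
\]
which is (iv).

Finally, let $\Sigma=Z+Z_1+Z_2$. By (ii) and \eqref{eq:Ptilde}, $J\le K\Sigma$, so $\dot\Sigma\le K\Sigma$. For $t\ge1$, variation of constants in \eqref{eq:chain} and $J\ge0$ give $Z(t)\ge K^{-1}\Sigma(t-1)$. Thus $\Sigma(t)\le KZ(t)$ for $t\ge1$. The same bound holds on $[0,1]$, where $\Sigma$ is bounded above and $Z$ is bounded below. The upper bounds in (i) follow.
\end{proof}

The next lemma is the main estimate.

\begin{lemma}
\label{lem:key}
If \eqref{C1} and \eqref{C2} hold, then for all strategies and all $T\ge0$,
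\[
R_0\int_0^Ts\,dt\le T+\tau\ln Y(T)+K .
\]
\end{lemma}

\begin{proof}
Write $f_1\preceq f_2$ if $\int_0^T(f_1-f_2)\,dt\le K$ for all $T\ge0$. Derivatives of functions that are bounded in absolute value by $K$ can be ignored in this relation. With the notation of Lemma~\ref{lem:Z}, the identities $\ddot Z/Z=\dot w+w^2$ and \eqref{eq:F} give
\begin{equation}
\label{eq:wm}
m=\dot w+n(w),\qquad \frac J{\tilde P}=\frac{\dot m}m+w+c-\frac{L(w)}m .
\end{equation}
Let $Q=L/n$, $Q_0=Q(0)$ and $Q_1=Q'(0)$. We claim that
\begin{equation}
\label{eq:claim}
Q_0+Q_1w\preceq L(w)/m .
\end{equation}
Granting this, \eqref{eq:wm} and Lemma~\ref{lem:Z}(i)--(ii) yield
\[
\beta s\preceq w+c-Q_0-Q_1w=F(0)+F'(0)\,\dot Z/Z .
\]
We divide by $F(0)$, integrate and apply Lemma~\ref{lem:Z}(iv) to get the result.

To prove the claim, note that by \eqref{eq:F} and $F(-\gamma_0)=0$, conditions \eqref{C1} and \eqref{C2} read
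\begin{equation}
\label{eq:Q}
Q_0\ge0,\qquad Q(-\gamma_0)\ge Q_0-\gamma_0Q_1 .
\end{equation}
Next, $n>0$ on $[-\gamma_0,\infty)$, and convexity of the reciprocal gives
\[
\frac1m\ge\frac1{n(w)}-\frac{\dot w}{n(w)^2}.
\]
If $G$ is continuous on $[-\gamma_0,\infty)$, then $G(w)\dot w/n(w)^2$ is the derivative of a bounded function. Therefore
\begin{equation}
\label{eq:G}
G(w)/n(w)\preceq G(w)/m\qquad\text{if }G\ge0\text{ on }[-\gamma_0,\infty).
\end{equation}

\emph{Case 1: $L$ is nondecreasing.} Comparing the coefficients of $z^2$ and $z^3$ in $L(z)-(Q_0+Q_1z)n(z)$, we find
\[
Q(z)-Q_0-Q_1z=\frac{z^2M(z)}{n(z)},\qquad M(z)=-Q_1(z+p_1+p_2)-Q_0 .
\]
By \eqref{eq:Q}, $M(-\gamma_0)\ge0$ and $Q_0\ge0$, which forces $Q_1\le0$. So $M$ is nondecreasing, and $Q(z)\ge Q_0+Q_1z$ on $[-\gamma_0,\infty)$. Also $Q(-\gamma_0)\ge0$ by \eqref{eq:Q}, so $L\ge0$ on $[-\gamma_0,\infty)$. Now \eqref{eq:G} with $G=L$ proves \eqref{eq:claim}.

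\emph{Case 2: $L(z)=l_0-l_1z$ with $l_1>0$.} Here $l_0=Q_0n(0)\ge0$. The function $L$ changes sign, so \eqref{eq:G} does not apply to it. Instead we use the fact that $\tilde P$ cannot decrease quickly.

We have $\Delta(-p_2)=-L(-p_2)<0$, while $\Delta\ge0$ on $[-\gamma_2,-\gamma_1]$ and $p_2>\gamma_1$. Hence $\gamma_2<p_2<2p_2-p_1$, and Lemma~\ref{lem:Z}(iii) gives
\begin{equation}
\label{eq:decay}
-\dot m/m\le w+2p_2-p_1 .
\end{equation}
Consider, for $z\ge-\gamma_0$, the nonnegative function
\[
f(z)=\frac{z^2}{2p_1(z+p_2)} .
\]
Direct computation gives
\[
n(z)f'(z)-(z+2p_2-p_1)f(z)=z,\qquad
\frac z{n(0)}-f'(z)=\frac{z^2(2z+3p_2)}{2p_1p_2(z+p_2)^2}\ge0 .
\]
Using these relations with \eqref{eq:wm} and \eqref{eq:decay}, we get
\[
\frac d{dt}\frac{f(w)}m
=f'(w)-\frac{n(w)f'(w)}m-\frac{f(w)}m\,\frac{\dot m}m
\le f'(w)-\frac wm\le\frac w{n(0)}-\frac wm .
\]
Thus $-w/n(0)\preceq-w/m$. On the other hand, $1/n$ is convex on $[-\gamma_0,\infty)$, being a product of two positive, decreasing, convex functions. By \eqref{eq:G} with $G=1$,
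\[
\frac1{n(0)}-\frac{n'(0)}{n(0)^2}\,w\preceq\frac1m .
\]
Multiplying the last two relations by $l_1$ and $l_0$, respectively, and adding them gives \eqref{eq:claim}.
\end{proof}

\subsection{Necessity of the two conditions}

We call a smooth periodic function $s$ with values in $(0,1)$ a \emph{neutral profile} if
\begin{equation}
\label{eq:slope}
\dot s<(\mu+\theta)(1-s)
\end{equation}
and the linear system \eqref{eq:x} with $J=\beta sP$ has a positive solution with the same period. The constant $1/R_0$ is an example. Inequality \eqref{eq:slope} reflects the fact that coverage can fall only through default and death.

\begin{lemma}
\label{lem:realize}
Let $s$ be a neutral profile.
\begin{enumerate}
\item[(i)] For some smooth periodic strategy, \eqref{eq:model} has a positive periodic solution with $S/N=s$.
\item[(ii)] For every $\delta\in(0,1)$ and every initial state, some bounded, eventually periodic strategy eliminates HIV with $\av{E/N}=1-(1-\delta)\av s$. In particular, $\mathcal E_c\le1-\av s$.
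\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bar x$ be the positive periodic solution associated with $s$.

(i) Take $x=\kappa\bar x$ with $\kappa>0$, and let $N$ be the periodic solution of $\dot N=\Lambda-\mu N-dA$. Define
\[
S=sN,\qquad E=N-S-Y,\qquad u=\frac{\dot E+(\mu+\theta)E}{S}.
\]
The last four equations of \eqref{eq:model} hold by construction, and the first follows from the equation for $N$. As $\kappa\to0$, we have $N\to\Lambda/\mu$ and $E\to(1-s)\Lambda/\mu$ in $C^1$. By \eqref{eq:slope}, $S$, $E$ and $u$ are positive for small $\kappa$.

(ii) The function $s_\delta=(1-\delta)s$ also satisfies \eqref{eq:slope}. For the strategy
\[
u_\delta=\bigl((\mu+\theta)(1-s_\delta)-\dot s_\delta\bigr)/s_\delta ,
\]
the model has the disease-free periodic solution $S=s_\delta\Lambda/\mu$, $E=(1-s_\delta)\Lambda/\mu$. The linearization along this solution is block triangular. In the variables $(S+E,E)$, the uninfected block is triangular with diagonal entries $-\mu$ and $-(\mu+\theta+u_\delta)$. The infected block is \eqref{eq:x} with $J=\beta s_\delta P$. It is cooperative and irreducible, and $\bar x$ solves it with an additional positive source in the first equation. Its monodromy matrix $\Phi\ge0$ therefore satisfies $\Phi\bar x(0)<\bar x(0)$ in every component, and has spectral radius less than $1$.

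The periodic solution is thus asymptotically stable, and its basin of attraction at time $0$ is open. This basin contains all disease-free states, because the disease-free dynamics is affine.

Now start from any initial state and apply a constant rate $\psi$. We have $\dot S\le\Lambda+\theta N-\psi S$. By \eqref{eq:N}, if $\psi$ is large, then eventually $S/N\le1/(2R_0)$. Comparison with the infected block above, for the profile $1/R_0$ and $\delta=1/2$, shows that $x\to0$. The solution therefore converges to a disease-free state and enters the basin at some time $t_0$. From then on we apply $u_\delta(t-t_0)$.
\end{proof}

We next construct slow campaigns. Let $r>0$ be defined by $F(r)=\beta$. This is the initial growth rate of the epidemic without PrEP.

\begin{lemma}
\label{lem:slow}
For each $h\in(0,r]$ there are neutral profiles with mean arbitrarily close to
\[
\frac{\gamma_0}{\gamma_0+h}\,\frac{F(h)}\beta .
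\]
\end{lemma}

\begin{proof}
Consider the periodic step function equal to $h$ on a fraction $\gamma_0/(\gamma_0+h)$ of its period and to $-\gamma_0$ on the rest. It has mean zero. Mollify it and multiply it by a constant slightly less than $1$. This gives a smooth periodic $W$ with mean zero and values in $(-\gamma_0,r)$, such that $\av{F(W)}$ is as close as we wish to $\gamma_0F(h)/(\gamma_0+h)$.

The function $Z(t)=\exp\int_0^tW(\varepsilon t')\,dt'$ is periodic, and $\partial^kZ/Z=W(\varepsilon t)^k+O(\varepsilon)$ for $k\le3$. By Lemma~\ref{lem:roots}, $x[Z]$ is positive for small $\varepsilon$. With $J$ and $P$ as in \eqref{eq:flat}, the function $s=J/(\beta P)$ depends smoothly on $(\varepsilon t,\varepsilon)$ and satisfies
\[
s=F(W(\varepsilon t))/\beta+O(\varepsilon),\qquad \dot s=O(\varepsilon).
\]
Since $0<F(W)<\beta$, it is a neutral profile for small $\varepsilon$.
\end{proof}

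\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $Y\le K$ and $(E+Y)/N=1-s$, Lemma~\ref{lem:key} shows that (a) implies (b). Statement (b) gives $\mathcal E_c\ge1-1/R_0$, and Lemma~\ref{lem:realize}(ii) for the constant profile gives the reverse inequality. So (b) implies (c).

Suppose that (a) fails. We show that there is a neutral profile with $\av s>1/R_0$.

If \eqref{C2} fails, the function $h\mapsto\gamma_0F(h)/(\gamma_0+h)$ has value $F(0)$ and derivative $F(0)(\tau-1/\gamma_0)>0$ at $h=0$. Lemma~\ref{lem:slow} with a small $h$ provides the profile.

If \eqref{C1} fails, then \eqref{eq:F} gives $\operatorname{Re}F(i\nu)<F(0)$ for some large $\nu>0$. Take $Z=1/n(0)+\varepsilon\operatorname{Re}\bigl(e^{i\nu t}/n(i\nu)\bigr)$. By \eqref{eq:flat},
\[
P=1+\varepsilon\cos\nu t,\qquad J=F(0)+\varepsilon\operatorname{Re}\bigl(F(i\nu)e^{i\nu t}\bigr).
\]
For small $\varepsilon>0$, the vector $x[Z]$ is positive and $s=J/(\beta P)$ is close to $1/R_0$ in $C^1$, so $s$ is a neutral profile. Since $\av{\sin(\nu t)/P}=0$ and $\av{1/P}>1$,
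\[
\beta\av s=F(0)+\bigl(F(0)-\operatorname{Re}F(i\nu)\bigr)\bigl(\av{1/P}-1\bigr)>F(0).
\]

In both cases, Lemma~\ref{lem:realize}(ii) with a small $\delta$ gives elimination with mean coverage below $1-1/R_0$, so (c) fails. Lemma~\ref{lem:realize}(i) gives a positive periodic solution with $\av{E/N}+\av{Y/N}<1-1/R_0$. Comparison with \eqref{eq:balance} proves the last assertion.
\end{proof}

\subsection{Application to Cape Verde}
\label{sec:CV}

The values used in \cite{ST} are $\mu=1/69.54$, $\phi=1$, $\rho=0.1$, $\alpha=0.33$ and $\omega=0.09$, with time in years. Rows 1 and 2 of Table~\ref{tab:CV} are the two calibrations to the Cape Verde data, and row 3 is the setting of the control problem in \cite{ST}. The entries are rounded. They are obtained from the formulas of Section~\ref{sec:model}, with $\tau=D'(0)/D(0)-H'(0)/H(0)$ and with $-\gamma_0$ the largest zero of $D$.

\begin{table}[ht]
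\centering
\caption{The two conditions for the parameters of \cite{ST} and for two variants.}
\label{tab:CV}
\begin{tabular}{llccccc}
\hline
&Parameters&$c$&$F(0)$&$\gamma_0\tau$&(C1)&(C2)\\ \hline
1&$d=1$, $(\eta_C,\eta_A)=(0.015,1.3)$&0.969&0.183&0.85&yes&yes\\
2&$d=1$, $(\eta_C,\eta_A)=(0.04,1.35)$&0.939&0.153&0.87&yes&yes\\
3&$d=0$, $(\eta_C,\eta_A)=(0.04,1.35)$&0.939&0.088&0.92&yes&yes\\
4&row 2 with $\phi=0.1$&0.075&0.091&0.78&no&yes\\
5&row 3 with $\alpha=0.01$&0.939&0.031&1.22&yes&no\\ \hline
\end{tabular}
\end{table}

For the calibrated model, then, no timing of PrEP improves on the steady balance between coverage and prevalence. Row 4 shows that this conclusion depends on infected individuals reaching treatment quickly enough. Rows 4 and 5 also show that neither condition implies the other.

\begin{remark}
\label{rem:four}
The criterion is specific to three infected classes. In row 4, fix $\nu$ with $\operatorname{Re}F(i\nu)<F(0)$. Add a fourth, noninfectious class, entered from $I$ at rate $1$ and returning to $I$ at rate $\omega_2$. This adds $(z+\mu)/(z+\mu+\omega_2)$ to $D(z)$ and adds $1$ to $c$. As $\omega_2\to\infty$, the quantities $F(0)$, $F(i\nu)$, $\tau$ and $\gamma_0$ tend to their former values. For large $\omega_2$ both conditions hold, and yet the sinusoidal incidence of frequency $\nu$ used above gives $\av s>1/R_0$.
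\end{remark}

\section{The largest saving from intermittent PrEP}
\label{sec:sqrt}

We now drop conditions \eqref{C1} and \eqref{C2} and ask how much timing can save. The lower bound below is obtained by averaging logarithmic derivatives, as in \cite{CGP}.

\begin{theorem}
\label{thm:sqrt}
Let $R_0>1$, $d\ge0$ and $\theta\ge0$. For each initial state there is $K$ such that, for all strategies and all $T\ge0$,
\[
\int_0^T\frac{E+Y}{N}\,dt\ge\Bigl(1-\frac1{\sqrt{R_0}}\Bigr)T-K .
\]
Consequently,
\[
1-\frac1{\sqrt{R_0}}\le\mathcal E_c\le1-\frac1{R_0}.
\]
For fixed $R_0$, $\Lambda$, $\mu$ and $\theta$, the infimum of $\mathcal E_c$ over the other parameters is $1-1/\sqrt{R_0}$, even under the restrictions $d=0$ and $\eta_C\le1\le\eta_A$.
\end{theorem}

\begin{proof}
For $t>0$ we have $x(t)\ge e^{-tV}x(0)>0$. Put $\sigma=R_0s$, $X_C=\xi_2C/(\phi I)$, $X_A=\xi_1A/(\rho I)$, and
\[
a_C=\frac{F(0)\eta_C\phi}{\xi_2},\quad b_C=\frac{\omega\phi}{\xi_2},\quad
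a_A=\frac{F(0)\eta_A\rho}{\xi_1},\quad b_A=\frac{\alpha\rho}{\xi_1}.
\]
The identity $D(0)=F(0)H(0)$ reads $\xi_3=F(0)+a_C+b_C+a_A+b_A$. Let
\[
U=\ln I+\frac{a_C+b_C}{\xi_2}\ln C+\frac{a_A+b_A}{\xi_1}\ln A .
\]
Along solutions of \eqref{eq:model}, the inequality of arithmetic and geometric means gives
\begin{align*}
\dot U&=F(0)(\sigma-1)+\sum_{j\in\{C,A\}}\Bigl[a_j\Bigl(\sigma X_j+\frac1{X_j}-2\Bigr)+b_j\Bigl(X_j+\frac1{X_j}-2\Bigr)\Bigr]\\
&\ge2\bigl(F(0)+a_C+a_A\bigr)\bigl(\sqrt\sigma-1\bigr).
\end{align*}
Since $U\le K$ and $U(1)\ge-K$, it follows that $\int_0^T\sqrt s\,dt\le T/\sqrt{R_0}+K$. As $s\le\sqrt s$, this proves the first assertion and the lower bound on $\mathcal E_c$. The upper bound is Lemma~\ref{lem:realize}(ii) for the constant profile.

For sharpness, Lemmas~\ref{lem:realize} and~\ref{lem:slow} with $h=r$ give
\[
\mathcal E_c\le1-\frac{\gamma_0}{\gamma_0+r}.
\]
Take $d=0$, $\phi=\rho=\alpha=\omega=\varepsilon$, $\eta_C=1$, $\eta_A=\varepsilon^{-2}$ and $\beta=R_0F(0)$. Then $\gamma_0=\mu$ and
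\[
F(z)=\frac{(z+\mu)(z+\mu+3\varepsilon)}{z+\mu+2\varepsilon+1/\varepsilon}.
\]
As $\varepsilon\to0$, the increasing functions $F(z)/F(0)$ converge to $(1+z/\mu)^2$ on $[0,\infty)$. Hence $r\to\mu(\sqrt{R_0}-1)$, and $\gamma_0/(\gamma_0+r)\to1/\sqrt{R_0}$.
\end{proof}

The ratio of the two bounds on $\mathcal E_c$ is $1/(1+R_0^{-1/2})$. Thus timing always saves less than half of the mean coverage needed for elimination, and one half cannot be replaced by a smaller constant.

\section{Long-run control under the mixed state control constraint}
\label{sec:control}

As in the control problem of \cite{ST}, we now take $d=0$ and $N\equiv\Lambda/\mu$, and we impose
\begin{equation}
\label{eq:mixed}
S(t)u(t)\le\vartheta\qquad\text{for almost all }t .
\end{equation}
Let $\zeta=1+\phi/\xi_2+\rho/\xi_1$ and $\vartheta_c=(\mu+\theta)N(1-1/R_0)$. For $0\le v<\vartheta_c$, the constant strategy $u=R_0v/N$ has an endemic equilibrium with enrollment $Su=v$, at which
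\[
I=I_v:=\frac{\vartheta_c-v}{\zeta(\mu+\theta)} .
\]

\subsection{Optimality of full capacity}

Under our two conditions, the advantage of any strategy over the best equilibrium stays bounded as the horizon grows.

\begin{theorem}
\label{thm:capacity}
Assume $d=0$, $N\equiv\Lambda/\mu$, \eqref{C1}, \eqref{C2} and $0\le\vartheta<\vartheta_c$. Let $w_1,w_2\ge0$. For each initial state there is $K$ such that every strategy satisfying \eqref{eq:mixed} obeys
\[
\int_0^T(w_1I+w_2Su)\,dt\ge T\min\{w_1I_0,\ w_1I_\vartheta+w_2\vartheta\}-w_1K
\]
for all $T>0$. In particular, $\av I\ge I_\vartheta$.
\end{theorem}

\begin{proof}
Let $v=T^{-1}\int_0^TSu\,dt\in[0,\vartheta]$. Integrating the last three equations of \eqref{eq:model} gives
\[
\Bigl|\int_0^T(Y-\zeta I)\,dt\Bigr|\le K,\qquad
\Bigl|\int_0^TE\,dt-\frac{vT}{\mu+\theta}\Bigr|\le K .
\]
By Theorem~\ref{thm:main}(b), $\int_0^TI\,dt\ge TI_v-K$. The affine function $v\mapsto w_1I_v+w_2v$ attains its minimum over $[0,\vartheta]$ at an endpoint.
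\end{proof}

By row 3 of Table~\ref{tab:CV}, the conditions hold for the epidemiological parameters of the control problem in \cite{ST}.

\subsection{An example in which unused capacity is beneficial}

One might expect the bound $\av I\ge I_\vartheta$ to hold for all parameters, since \eqref{eq:mixed} restricts enrollment at every instant and not only on average. This is false.

\begin{theorem}
\label{thm:unused}
There exist parameters with $d=0$ and $\eta_C\le1\le\eta_A$, a capacity $\vartheta<\vartheta_c$ with $R_0\vartheta/N\le1$, and a periodic strategy $0<u\le1$, for which \eqref{eq:model} has a positive periodic solution with
\[
S(t)u(t)<\vartheta\quad\text{for all }t,\qquad\text{and}\qquad\av I<I_\vartheta .
\]
\end{theorem}

\begin{proof}
For periodic $f$, let $\II f$ be the primitive of $f-\av f$ that has mean zero. We build the solution near a conservative oscillation. Such limits are familiar from the theory of seasonally forced epidemics \cite{SS}.

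\emph{Step 1: an auxiliary oscillator.} For $a>0$, the solution of
\[
q''=1-e^q,\qquad q(0)=a,\quad q'(0)=0
\]
is periodic with maximum $a$, because the potential $e^q-q$ is strictly convex and tends to infinity at both ends. Its period $\Pi(a)$ is smooth, and $\Pi(a)\ge\sqrt{2a}$ since $q''<1$. We may therefore fix $a>\ln9$ with $\Pi'(a)\ne0$. The solution $\partial q/\partial a$ of
\begin{equation}
\label{eq:var}
\chi''+e^q\chi=0
\end{equation}
is then not $\Pi$-periodic, so the $\Pi$-periodic solutions of \eqref{eq:var} are the multiples of $q'$. We also note that
\[
\II(e^q)=-q',\qquad\av{q'^2q''}=0,\qquad
\av{q''^2}=-\av{q'q'''}=\av{e^qq'^2}=\av{q'^2}.
\]

We claim that some smooth $\Pi$-periodic function $h$ satisfies
\begin{equation}
\label{eq:Gamma}
\Gamma:=3\bigl(h'+\II(e^qh)\bigr)+q'^2-8q''>0\quad\text{everywhere}.
\end{equation}
Otherwise, the affine space of these functions $\Gamma$ misses the open cone of positive continuous functions on $\mathbb R/\Pi\mathbb Z$. By the Hahn--Banach theorem, there is a probability measure $\pi$ that annihilates every $h'+\II(e^qh)$ and satisfies $\int(q'^2-8q'')\,d\pi\le0$.

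Write $\pi=(1+\chi')/\Pi$ in the sense of distributions, with $\chi$ periodic and of mean zero. Integration by parts gives $\av{\chi(h''+e^qh)}=0$ for all $h$. So $\chi$ solves \eqref{eq:var}, and $\chi=-kq'$ for some real $k$. The function $1-kq''=1+k(e^q-1)$ is nonnegative and $e^a>9$, so $k>-1/8$. But then
\[
\int(q'^2-8q'')\,d\pi=(1+8k)\av{q'^2}>0,
\]
a contradiction. This proves the claim.

\emph{Step 2: the incidence.} Put
\[
B(t)=\exp\bigl(q(\varepsilon t)+\varepsilon h(\varepsilon t)\bigr),\qquad
J=\ddot B+3\dot B+B,\qquad\kappa=3\varepsilon^2 .
\]
With the right-hand sides evaluated at $\varepsilon t$, we have, uniformly in $t$,
\begin{align*}
J/B-1&=3\varepsilon q'+\varepsilon^2\bigl(3h'+q''+q'^2\bigr)+O(\varepsilon^3),\\
\kappa\,\II J&=-3\varepsilon q'+\varepsilon^2\bigl(3\II(e^qh)-9q''\bigr)+O(\varepsilon^3).
\end{align*}
The sum is $\varepsilon^2\Gamma+O(\varepsilon^3)$. By \eqref{eq:Gamma}, we can fix $\varepsilon>0$ such that
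\begin{equation}
\label{eq:strict}
J>0,\qquad J/B+\kappa\,\II J>1 .
\end{equation}

\emph{Step 3: the infected classes.} Take $d=0$, $\phi=\rho=\alpha=1$, $\omega=\eta_C=\mu^2$ and $\eta_A=1/\mu$. Let $\bar x=(\bar I,\bar C,\bar A)^T$ be the periodic solution of \eqref{eq:x} with the input $J$ of Step~2. It is positive. Denote by $\bar Y$ and $\bar P$ the corresponding values of $Y$ and $P$, and let $\mu\to0$.

From $\partial\bar Y=J-\mu\bar Y$ we get $\bar C\le\bar Y\le\max J/\mu$, and $\bar Y-\av{\bar Y}\to\II J$ uniformly. In particular, $\omega\bar C=\eta_C\bar C=O(\mu)$. Hence $(\bar I,\bar A)$ converges uniformly to the periodic solution of the stable system
\[
\dot I=J-2I+A,\qquad\dot A=I-A .
\]
This solution satisfies $\ddot A+3\dot A+A=J$, so $A=B$. It follows that $\mu\bar P\to B$. Also $F(0)/\mu\to1$, because $D(0)\to1$ and $\mu H(0)\to1$. Thus $\sigma:=J/(F(0)\bar P)\to J/B$ uniformly. By \eqref{eq:strict}, we can fix $\mu<1$ such that
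\begin{equation}
\label{eq:strict2}
\sigma+\kappa\bar Y>1+\kappa\av{\bar Y}\quad\text{for all }t .
\end{equation}

\emph{Step 4: the strategy.} Choose $R_0>\max(\sigma+\kappa\bar Y)$, and put $\beta=R_0F(0)$, $\Lambda=\mu$, $N=1$ and
\[
x=\kappa\bar x/R_0,\qquad S=\sigma/R_0,\qquad E=1-S-Y>0 .
\]
The three equations for the infected classes in \eqref{eq:model} hold. By \eqref{eq:strict2}, there is a number $E_1$ with
\[
\max E<E_1<1-1/R_0-\av Y .
\]
Let $\vartheta=(\mu+\theta)E_1$ and $u=(\dot E+(\mu+\theta)E)/S$. Then the equations for $E$ and $S$ hold as well. Since $E$ does not depend on $\theta$, we have $0<Su<\vartheta$ for large $\theta$. Moreover, $\vartheta<\vartheta_c$ and
\[
\zeta\av I=\av Y<1-1/R_0-E_1=\zeta I_\vartheta .
\]
Finally, we slow down time by multiplying $\Lambda$, $\beta$, $\mu$, $\phi$, $\rho$, $\alpha$, $\omega$, $\theta$, $u$ and $\vartheta$ by one small constant. This gives $u\le1$ and $R_0\vartheta/N\le1$, and changes neither $\av I$ nor $I_\vartheta$.
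\end{proof}

In this example fewer people are under PrEP, at every moment, than at the equilibrium at full capacity. Nevertheless the mean incidence $\mu\av Y$ is lower. The parameters are extreme and are not meant to describe a real epidemic. The example shows that Theorem~\ref{thm:capacity} needs a hypothesis on the course of infection, even when $w_2=0$.

\section{Conclusion and future work}
\label{sec:conclusion}

For the SICAE model with $R_0>1$, two explicit inequalities decide whether any timing of PrEP can improve on the equilibrium balance between coverage and prevalence. They hold for the Cape Verde calibration, where the critical mean coverage is therefore exactly $1-1/R_0$. When they fail, campaigns lower the critical mean coverage, but never below the sharp bound $1-1/\sqrt{R_0}$. For a constant population and a capacity below $\vartheta_c$, the same inequalities guarantee that the equilibrium at full capacity minimizes the mean number of infected individuals. This conclusion is false for some other parameters.

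Several questions are left open. We have not determined $\mathcal E_c$ when the criterion fails, nor the full set of parameters for which unused capacity is beneficial. For $d>0$ our results concern proportions, and the corresponding problem for absolute numbers also involves the fluctuations of $N$. We have treated costs that are linear in enrollment, and not the quadratic cost functional of \cite{ST}. Finally, Remark~\ref{rem:four} shows that models with four or more infected classes need a different criterion.

\end{document}
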